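\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\negate}{\overline}
\newcommand{\NE}{\operatorname{NE}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\Lab}{\mathcal{L}}

\title{DRAT proofs of the Pigeonhole Principle\\ with $O(n^{3/2+\varepsilon})$ clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pigeonhole formula with $n$ holes is a standard test for clausal proof systems.
Grosof, Zhang, and Heule refuted it with a DRAT proof that adds
$\frac52n^3+O(n^2)$ clauses.
We lower the exponent: for every fixed $\varepsilon>0$, the same formula has a DRAT proof
that adds $O(n^{3/2+\varepsilon})$ clauses and deletes none.
The result is asymptotic, with a large constant depending on $\varepsilon$.
Our proof uses positive literals of the input formula as pivots.
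We show that without such pivots, the shortest DRAT proof has length $\Theta(n^2)$.
We also show that the least number of resolution steps in an extended resolution proof,
and the least number of hints in an LRAT proof, are both $\frac12n^3+O(n^2)$.
\end{abstract}

\section{Introduction}

A SAT solver that reports unsatisfiability is expected to supply a proof,
usually in the DRAT format \cite{wetzler}.
One way to learn what this format can express is to fix a hard formula
and ask how short its proofs can be.

The classical choice is the Pigeonhole Principle formula PHP($n$),
which has $\Theta(n^2)$ variables and $\Theta(n^3)$ clauses.
Its resolution proofs are exponentially long, by a theorem of Haken \cite{haken}.
With the extension rule \cite{tseitin}, Cook \cite{cook} needed only $O(n^4)$ steps.
Heule, Kiesl, and Biere \cite{hkb} reached $O(n^3)$ steps using propagation redundancy,
and Heule and Biere \cite{hb} translated those proofs into DRAT at the same order of length.
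A solver of Bryant, Biere, and Heule \cite{bbh} shows cubic growth in experiments.

The closest earlier work is that of Grosof, Zhang, and Heule \cite{gzh}.
They combined Cook's reduction with a compact at-most-one encoding
and obtained a DRAT proof with $\frac52n^3+O(n^2)$ added clauses.
They asked whether the leading term can be lowered,
and whether cubic length is possible in extended resolution,
or in LRAT \cite{lrat} when hints are counted.
Rebola-Pardo \cite{rebola} later gave a proof with $O(n^2)$ additions
under weak substitution redundancy, a rule that DRAT does not allow.
We know of no earlier DRAT proof of length $o(n^3)$.

This leaves the following question:
\begin{quote}
Does a DRAT proof of PHP($n$) need about one line for each clause of the formula,
or at least one for each variable?
\end{quote}
It needs neither. Our contributions are as follows.
\begin{itemize}
\item In Sections~\ref{sec:proof} and~\ref{sec:count}, we construct,
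for every fixed $\varepsilon>0$, a DRAT proof of PHP($n$) with
$O(n^{3/2+\varepsilon})$ additions and no deletions (Theorem~\ref{thm:main}).
The input encoding and the length measure are those of \cite{gzh}.
Some clauses are wide, but the whole proof has only $O(n^{5/2+\varepsilon})$ literals.
\item In Section~\ref{sec:other}, we give a proof with $O(n^2)$ additions
that uses only definitions and unit propagation.
It yields the optimal leading term $\frac12n^3$
for extended resolution steps and for LRAT hints.
\item In Section~\ref{sec:lower}, we prove that $\Omega(n^2)$ additions are necessary
if no pivot is a positive input literal.
For unrestricted DRAT we prove a linear lower bound.
\end{itemize}
We have not implemented these constructions, and we claim no improvement for small $n$.

\section{Background}

\subsection{CNF Formulas}

We treat a clause as a set of literals and a formula as a set of clauses.
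\emph{Unit propagation} extends a partial assignment:
whenever all literals of a clause but one are false, it makes the last one true.
It reaches a \emph{conflict} if it falsifies a clause.
A clause $C$ is \emph{RUP} for a formula if propagation reaches a conflict
after assuming that every literal of $C$ is false.
Tautologies count as RUP.
Weakenings and resolvents of clauses of the formula are RUP.

\subsection{Background on DRAT}

A clause $C$ is \emph{RAT} on a \emph{pivot} $l\in C$ if
$(C\setminus\{l\})\cup(D\setminus\{\negate l\})$ is RUP
for every clause $D$ of the current formula that contains $\negate l$.
A DRAT proof adds RAT or RUP clauses, may delete clauses,
and ends by adding the empty clause as RUP.
Its \emph{length} is the number of additions.
A nonempty RUP clause is RAT on each of its literals,
but we regard a RUP step as having no pivot.
In displayed clauses the pivot comes first and is bold.
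A clause that is already present is not added again.

A \emph{gate} is a new variable together with the usual clauses defining it
as the AND or OR of at most two literals \cite{tseitin}.
These clauses are RAT on their new literals, so we can add any circuit at linear cost.
Once the inputs of a circuit are assigned, propagation evaluates it or reaches a conflict.
Constants come from one gate $w\vee\negate w$;
in Section~\ref{sec:proof}, $w$ is a new variable.

A \emph{word} is a tuple of distinct variables, or of constants, read as a binary number.
To \emph{derive} a statement about words means to build a circuit for it
and add the output, called its \emph{flag}, as a unit clause.
For a word $z$ of $b$ variables and a string $a\in\{0,1\}^b$,
let $\NE(z,a)$ be the clause that is false exactly when $z=a$.
From the clauses $C\vee\NE(z,a)$ for all $a$, we get $C$ in $2^b-1$ resolution steps.
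We call this \emph{merging} over $z$.

\subsection{Background on the Pigeonhole Principle}

The formula PHP($n$) has a variable $x_{ph}$
for each pigeon $p\in[0,n]$ and hole $h\in[1,n]$.
For a set $A$ of pigeons and a set $B$ of holes, write
\[
X(A,B)=\bigvee_{p\in A,\ h\in B}x_{ph}.
\]
The \emph{pigeon clauses} are $X(\{p\},[1,n])$ for all $p$.
The \emph{hole clauses} are $\negate x_{ph}\vee\negate x_{p'h}$ for all $p<p'$ and all $h$.
There are $n\binom{n+1}{2}=\frac12n^3+O(n^2)$ hole clauses.

\section{High-level Overview}

A RAT step on $x_{0h}$ is checked against $n$ hole clauses.
A single line can therefore carry out a case analysis over the occupant of hole $h$.
We use this pivot to name the occupant in binary, as a word $f_h$,
with $O(\log n)$ clauses per hole.
A circuit then finds a pigeon $P$ that differs from every $f_h$.

It remains to contradict the pigeon clause of $P$.
Doing so one hole at a time, for each possible value of $P$, would cost $n^2$ lines.
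We share this work among pigeons by using the clauses $X(A,B)$.
Arrange the holes as the leaves of a tree.
For each node, a circuit chooses a set $A$ of pigeons
that contains $P$ and no occupant of the set $B$ of holes below the node.
The root has $A=\{P\}$, and the sets grow as we descend.
Thus $X(A,B)$ holds at the root, passes from each node to one of its children,
and fails at every leaf.

At each node we pay for every set $A$ that the circuit might choose.
Up to factors $n^{\varepsilon}$, a node with $k\le\sqrt n$ holes
will have $k\sqrt n$ possible sets, so each level costs $n^{3/2}$.
The root has about $n$ possible sets and $\sqrt n$ children, and costs the same.

Finding a set in a fixed family that contains one given point and avoids $k$ others
is the problem solved by superimposed codes.
From Kautz and Singleton \cite{ks} we take the idea of describing such sets
through the symbols of an error-correcting code.
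We have two further requirements.
The choices must be nested along the tree,
and their correctness must itself have a short proof.
We meet both by treating one code symbol at a time,
with a fixed collection of hash functions of constant size.

\section{A subquadratic proof of the Pigeonhole Principle}
\label{sec:proof}

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon>0$, PHP($n$) has a DRAT proof without deletions
that adds $O(n^{3/2+\varepsilon})$ clauses,
containing $O(n^{5/2+\varepsilon})$ literals in total.
\end{theorem}

We describe the clauses and prove their validity here, and count them in Section~\ref{sec:count}.
No clause added in this section contains a negative literal $\negate x_{ph}$.

\subsection{Reasoning about circuits}

A \emph{word operation} is an addition, a comparison,
a selection between two words by one bit, or a shift by a constant number of places.
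We implement each with $O(1)$ new gates per bit position, using ripple carries.
Results are given enough bits to avoid overflow.

\begin{lemma}\label{lem:local}
Take $O(1)$ word operations on words of at most $b$ bits, and $O(1)$ further gates.
If their clauses imply a clause $C$ with $O(1)$ literals,
then a subclause of $C$ can be obtained from them in $O(b)$ resolution steps.
\end{lemma}

\begin{proof}
Call a variable global if it occurs in $C$ or in one of the further gates,
or is a constant, a selector bit, or the result of a comparison.
There are $O(1)$ global variables.
Every other variable occurs only in the gates of $O(1)$ consecutive bit positions.

Process the positions in order, and remove each nonglobal variable
by Davis--Putnam elimination \cite{dp} once its last position has been reached.
At any time the clauses being processed involve $O(1)$ variables,
so each position costs $O(1)$ steps.
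The remaining clauses involve only global variables and still imply $C$.
By completeness of resolution, $O(1)$ more steps give a subclause of $C$.
\end{proof}

We apply the lemma to clauses saying that some flags imply another flag.
So a statement costs $O(b)$ steps if it follows
from $O(1)$ derived statements and $O(1)$ word operations.
We call this a \emph{local step}.

Long sums are computed by balanced trees of additions.
Linear equations or inequalities derived for the individual terms can be added up,
with one local step per addition.
This also works under a common hypothesis given by a flag.
In the other direction, from a sum being zero we derive that each term is zero.
We call both procedures \emph{summation}.

The next lemma uses RAT to check $2^{2b}$ cases in about $2^b$ lines.

\begin{lemma}\label{lem:valid}
Let $\Gamma$ be a circuit with $2b$ inputs and $S\ge b$ gates
that outputs $1$ on every input.
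The outputs of any $m$ copies of $\Gamma$ can be derived with $O(b2^b+mS)$ additions.
\end{lemma}

\begin{proof}
Let copy $i$ have input $w_i$ and output $\gamma_i$.
Let $w'_m$ be a copy of $w_m$.
For $i<m$, define $w'_i$ to be $w'_{i+1}$ if $\gamma_i$ holds, and $w_i$ otherwise.
Add a copy of $\Gamma$ on each $w'_i$, with output $\gamma'_i$.
Gate by gate, derive that this copy agrees with the copy on $w'_{i+1}$ if $\gamma_i$ holds,
and with the copy on $w_i$ otherwise.
In $O(S)$ steps per copy, this gives $\gamma'_i\to\gamma_i$
and, for $i<m$, $\gamma'_i\to\gamma'_{i+1}$.
It now suffices to derive $\gamma'_1$.

Split $w'_1$ into two $b$-bit words $y$ and $z$.
For each $a\in\{0,1\}^b$, define $g_a$ as the conjunction of literals expressing $z=a$.
Every clause $\bigvee_a g_a\vee\NE(z,a')$ is RUP, and merging gives $\bigvee_a g_a$.
Take a new variable $u$ and add, in this order,
\begin{align}
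&\bm{\negate u}\vee\negate g_a &&\text{for all }a,\label{eq:split1}\\
&\bm{u}\vee\gamma'_1\vee\NE(y,a') &&\text{for all }a'.\label{eq:split2}
\end{align}
The clauses \eqref{eq:split1} have no resolvents on their pivot.
Negating a resolvent of \eqref{eq:split2} with \eqref{eq:split1}
sets $y=a'$ and $g_a=1$, and so propagates $z=a$.
Then $\gamma'_1$ evaluates to $1$, a conflict.

Each clause $\gamma'_1\vee\NE(y,a')$ is now RUP:
its negation propagates $u$, then every $\negate g_a$, and falsifies $\bigvee_a g_a$.
Merging over $y$ gives $\gamma'_1$.
\end{proof}

The last tool uses binary counting, as does Buss's Frege proof of the principle \cite{buss}.

\begin{lemma}\label{lem:missing}
Given words $w_1,\dots,w_m$ of $b$ bits, with $1\le m<2^b$,
we can define a $b$-bit word $P$ and derive $P\ne w_i$ for all $i$
with $O(mb^2)$ additions.
\end{lemma}

\begin{proof}
We define $P$ one bit at a time.
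Let the gate $g_{ij}$ say that $w_i$ and $P$ agree on their first $j$ bits,
and let $S_j=\sum_i g_{ij}$.
Summation gives $S_0=m<2^b$.

For $k\in\{0,1\}$, let $g^k_{ij}$ say that $g_{i,j-1}$ holds and bit $j$ of $w_i$ is $k$.
Put $S^k_j=\sum_i g^k_{ij}$.
Let bit $j$ of $P$ be $1$ exactly when $S^1_j\le S^0_j$.
Summation gives $S^0_j+S^1_j=S_{j-1}$.
It also gives $S_j=S^k_j$ under the hypothesis that bit $j$ of $P$ is $k$.
A local step then takes us from $S_{j-1}<2^{b-j+1}$ to $S_j<2^{b-j}$.

Finally $S_b=0$, so summation gives every $\negate g_{ib}$, which is the flag of $P\ne w_i$.
We used $O(mb)$ local steps on words of $O(b)$ bits.
\end{proof}

\subsection{Parameters, code, and probes}

Fix an integer $d\ge2$. For an integer $\kappa\ge1$, put
\[
q=2^\kappa,\qquad K=(4d+8)\kappa,
\]
and let $c$ be the least power of two with $c\ge d\,(2K(\kappa+1))^d$.
Since $c$ is bounded by a polynomial in $\kappa$, we can fix $\kappa$ so that $c^{d+3}<q$.
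These numbers do not depend on $n$, and constants in $O(\cdot)$ may depend on them.

Let $e$ be the least integer with $q^{2de}>n$, and put
\[
N=q^e,\qquad \lambda=2de\kappa,\qquad T=(d+3)e.
\]
Then $T=O(\log n)$, and
\begin{equation}\label{eq:params}
n<2^\lambda=N^{2d}=O(n),\qquad q^T=N^{d+3},\qquad c^T<N.
\end{equation}

Let $U$ be the field with $q^{2d}$ elements, which we call \emph{symbols}.
Identify $\{0,1\}^\lambda$ with $U^e$ as a vector space over $\mathbb F_2$.
Fix a linear map $E:U^e\to U^T$ under which the images of distinct inputs
agree in at most $2e$ positions.
It exists by the usual Gilbert--Varshamov argument:
for a random linear map, the probability that the image of some nonzero input
has $2e$ or more zeros is at most
\[
|U|^e\,2^T\,|U|^{-2e}=2^{(d+3)e}q^{-2de}<1 .
\]
Being linear, $E$ has a circuit with $O(\log^2n)$ gates.

Next we fix a forest whose vertices, called \emph{probes}, carry functions on $U$.
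Level $0$ consists of $q$ probes, each carrying the identity.
For every $r\in[0,\kappa]$, a probe $\beta$ of level $j<d$ has $K$ children of \emph{width} $r$.
Each child has the form $\alpha=\pi_\alpha\circ\beta$,
where $\pi_\alpha$ maps the codomain of $\beta$ to $\{0,1\}^r$.
We write $r(\alpha)$ for the width of $\alpha$.
Different probes may carry the same function.
Each level has at most $q(K(\kappa+1))^d\le qc\le q^2$ probes.

For a set $\Sigma$ of probes and a symbol $\sigma$, define
\[
\load_\sigma(\Sigma)=\max_{\tau\in U\setminus\{\sigma\}}
\bigl|\{\alpha\in\Sigma:\alpha(\tau)=\alpha(\sigma)\}\bigr|.
\]

\begin{lemma}\label{lem:probes}
The maps $\pi_\alpha$ can be chosen so that the following holds.
Let $\sigma\in U$ and $r\in[0,\kappa]$,
and let $\Sigma$ be a set of $R=2^r$ probes of a level $j<d$.
Then there is a set $\Sigma'$ of at least $R/2$ probes of width $r$,
children of distinct members of $\Sigma$, with
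$\load_\sigma(\Sigma')\le\load_\sigma(\Sigma)+K$.
\end{lemma}

\begin{proof}
Suppose level $j$ is fixed.
Choose the maps of level $j+1$ independently and uniformly at random.
Fix $\sigma$, $r$, and $\Sigma$.
Say that a child $\alpha$ of $\beta$ has a \emph{new collision} at $\tau$
if $\alpha(\tau)=\alpha(\sigma)$ but $\beta(\tau)\ne\beta(\sigma)$.
This has probability at most $1/R$ when $\alpha$ has width $r$.

For $k\in[1,K]$, start with the $k$th child of width $r$ of each member of $\Sigma$.
As long as some $K$ remaining children have a new collision at the same symbol, discard them.
If at least $R/2$ children remain, they form a suitable $\Sigma'$.

Otherwise there are $s=\lceil R/(2K)\rceil$ disjoint groups of $K$ children,
each group having new collisions at a common symbol.
Distinct children are independent, so this has probability at most
\[
\left(|U|\binom RK R^{-K}\right)^{s}\le\left(\frac{|U|}{K!}\right)^{s}
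\le2^{-Ks}\le2^{-R/2}.
\]
Here we used $|U|\le2^K$, and $K!\ge4^K$, which holds since $K\ge16$.

All $K$ values of $k$ fail with probability at most $2^{-KR/2}=q^{-(2d+4)R}$.
For each $R$ there are $q^{2d}$ symbols $\sigma$ and at most $q^{2R}$ sets $\Sigma$.
The total failure probability is thus at most $\sum_{R\ge1}q^{-2R}<1$.
\end{proof}

We fix such a forest. It depends only on $d$.

\subsection{Definition Clauses}

\subsubsection{Introducing the occupants and the missing pigeon}

For each hole $h$, add
\begin{equation}\label{eq:onto}
\bm{x_{0h}}\vee x_{1h}\vee\dots\vee x_{nh}.
\end{equation}
All its resolvents are tautologies,
so it is a blocked clause in the sense of Kullmann \cite{kullmann}.

Let $f_h$ be a word of $\lambda$ new variables.
For each of its variables $w$, let $A_0$ and $A_1$ be the sets of pigeons
whose number has a $0$ and a $1$, respectively, in the position of $w$. Add
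\begin{equation}\label{eq:bits}
\bm{\negate w}\vee X(A_1,\{h\})\qquad\text{and then}\qquad\bm{w}\vee X(A_0,\{h\}).
\end{equation}
The first clause has no resolvents, and the only resolvent of the second is \eqref{eq:onto}.
This is a form of the binary at-most-one encoding \cite{frisch}, written with two clauses per bit.
If $x_{ph}$ is assumed, the hole clauses make the other variables of hole $h$ false,
and \eqref{eq:bits} then propagates $f_h=p$.

Apply Lemma~\ref{lem:missing} to $f_1,\dots,f_n$ and the constants $n+1,\dots,2^\lambda-1$.
We obtain a word $P$, and we derive $P\ne f_h$ for every hole $h$
and $P\ne a$ for every $\lambda$-bit constant $a>n$.

\subsubsection{Introducing the labels}
\label{sec:labels}

For $j\in[0,d]$, cut $[1,n]$ into consecutive intervals of length $N^{d-j}$,
the last possibly shorter.
These are the \emph{nodes} of level $j$, and we write $B_v$ for the interval of node $v$.
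The children of $v$ are the nodes of the next level inside $B_v$.
Level $j$ has at most $N^{d+j}$ nodes, each with at most $N$ children.
We identify the nodes of level $d$, the leaves, with the holes.

We now describe a circuit with inputs $P,f_1,\dots,f_n$,
and analyze it assuming that $P\ne f_h$ for all $h$.
Section~\ref{sec:derived} turns the analysis into clauses.
The circuit runs for $T$ rounds.
In round $t$ it picks a probe $\alpha_{v,t}$ for each node $v$, of the same level as $v$.
Put
\[
\sigma_t=E(P)_t,\qquad\tau_{h,t}=E(f_h)_t,\qquad y_{v,t}=\alpha_{v,t}(\sigma_t).
\]

A hole stays alive until one of its probes separates its occupant from $P$.
Formally, $s_{h,0}=1$, and $s_{h,t}=1$ exactly when
$s_{h,t-1}=1$ and $\alpha_{h,t}(\tau_{h,t})=y_{h,t}$.
No probe can help in a round where $\tau_{h,t}=\sigma_t$,
so we give the hole extra weight for such rounds.
Set $Z_{h,T}=1$, and set $Z_{h,t-1}=qZ_{h,t}$ if $\tau_{h,t}=\sigma_t$,
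and $Z_{h,t-1}=Z_{h,t}$ otherwise.
The \emph{weight} of a leaf is $W_{h,t}=s_{h,t}Z_{h,t}$.
The weight $W_{v,t}$ of any other node is the sum of the weights of its children.
The choice of $E$ gives $Z_{h,0}\le q^{2e}=N^2$, so
\begin{equation}\label{eq:initial}
W_{v,0}\le N^{d-j+2}\qquad\text{for $v$ of level $j$.}
\end{equation}

Fix a round $t$, and abbreviate $W_v=W_{v,t-1}$ and $\sigma=\sigma_t$.
From the leaves upward, the circuit computes the weight $\omega(v,\alpha)$
that $v$ would have after picking $\alpha$.
For a leaf, $\omega(h,\alpha)=Z_{h,t}$ if $s_{h,t-1}=1$ and
$\alpha(\tau_{h,t})=\alpha(\sigma)$, and $\omega(h,\alpha)=0$ otherwise.
For a node $v$ of level $j\ge1$ and a probe $\beta$ of level $j-1$, put
\begin{equation}\label{eq:star}
\omega^*(v,\beta)=\min\bigl\{\omega(v,\alpha):
\alpha\text{ is a child of }\beta,\ 2^{r(\alpha)}\omega(v,\alpha)\le cW_v\bigr\}.
\end{equation}
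For a node $v$ that is not a leaf, put
$\omega(v,\alpha)=\sum_{v'}\omega^*(v',\alpha)$, summing over its children.
The condition in \eqref{eq:star} allows a wide probe only if it reduces the weight accordingly.
By induction $\omega(v,\alpha)\le W_v$,
so children of width $0$ always meet the condition and the minimum exists.

\begin{lemma}\label{lem:average}
Let $c_j=dK(2(\kappa+1))^{d-j}$.
If $v$ has level $j$, and $\Sigma$ is a set of at most $q$ probes of level $j$
with $\load_\sigma(\Sigma)\le jK$, then
\begin{equation}\label{eq:average}
\sum_{\alpha\in\Sigma}\omega(v,\alpha)\le c_jW_v.
\end{equation}
\end{lemma}

\begin{proof}
First let $v$ be a leaf $h$.
If $\tau_{h,t}=\sigma$, every term equals $W_h/q$.
Otherwise at most $dK$ terms are nonzero, and each is at most $W_h$.

Now suppose the lemma holds for a node $v$ of level $j\ge1$.
Let $\Sigma$ be a set of at most $q$ probes of level $j-1$
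with $\load_\sigma(\Sigma)\le(j-1)K$. We show that
\begin{equation}\label{eq:averagestar}
\sum_{\beta\in\Sigma}\omega^*(v,\beta)\le c_{j-1}W_v.
\end{equation}
Summing this over $v$ and its siblings proves the lemma for their parent.

List the terms of \eqref{eq:averagestar} as $m_1\ge m_2\ge\cdots$.
For $R=2^r\le|\Sigma|$, apply Lemma~\ref{lem:probes} to the probes of the first $R$ terms.
The resulting set $\Sigma'$ has between $R/2$ and $q$ members, and load at most $jK$.
By \eqref{eq:average}, some $\alpha\in\Sigma'$ has $\omega(v,\alpha)\le2c_jW_v/R$.
Since $r(\alpha)=r$ and $2c_j\le c_0\le c$, this probe meets the condition in \eqref{eq:star}.
Its parent is among the first $R$ probes, so $m_R\le2c_jW_v/R$.

The terms with indices in $[R,2R-1]$ therefore add up to at most $2c_jW_v$.
There are at most $\kappa+1$ values of $R$, which proves \eqref{eq:averagestar}.
\end{proof}

The circuit picks the probes from the top down.
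A node $v$ of level $0$ picks a probe minimizing $\omega(v,\cdot)$.
Any other node picks a probe attaining the minimum in \eqref{eq:star},
where $\beta$ is the probe of its parent, and prefers the smallest width.
Remaining ties are broken in a fixed order.
By induction from the leaves, $W_{v,t}=\omega(v,\alpha_{v,t})$.

The set of all $q$ probes of level $0$ has load $0$.
Lemma~\ref{lem:average} and the rules just given yield
\begin{align}
qW_{v,t}&\le cW_{v,t-1} &&\text{at level }0,\label{eq:drop}\\
2^{r(\alpha_{v,t})}W_{v,t}&\le cW_{v,t-1} &&\text{at levels }j\ge1,\label{eq:pay}\\
W_{v,t-1}=0&\ \Rightarrow\ r(\alpha_{v,t})=0 &&\text{at levels }j\ge1.\label{eq:idle}
\end{align}
By \eqref{eq:initial} and \eqref{eq:drop}, every node of level $0$ satisfies
\begin{equation}\label{eq:decay}
W_{v,t}\le\lfloor N^{d+2}(c/q)^t\rfloor .
\end{equation}
For $t=T$ the right side is $0$, by \eqref{eq:params}. So no hole is alive at the end.

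To bound the widths, give each node $v$ of level $j\ge1$ a \emph{credit}
\[
M_{v,0}=qN^{d-j+2},\qquad
M_{v,t}=\bigl\lfloor cM_{v,t-1}/2^{r(\alpha_{v,t})}\bigr\rfloor .
\]
By induction on $t$,
\begin{equation}\label{eq:credit}
qW_{v,t}\le M_{v,t}\qquad\text{and}\qquad M_{v,t}\ge1.
\end{equation}
The first inequality follows from \eqref{eq:initial} and \eqref{eq:pay}.
For the second, if $W_{v,t-1}\ge1$, then $M_{v,t-1}\ge q\ge2^{r(\alpha_{v,t})}$.
Otherwise the width is $0$ by \eqref{eq:idle}, and the credit does not decrease.

The \emph{label} of a node $v$ of level $j\ge1$ is a word $z_v$ made of $T$ \emph{digits}.
Digit $t$ encodes the pair $(\alpha_{v,t},y_{v,t})$ in a constant number of new variables.
We use one fixed encoding for each pair consisting of a probe $\alpha$ of level $j$
and a string in $\{0,1\}^{r(\alpha)}$, and call these encodings \emph{legal}.
We wire the circuit so that $M_{v,t}$ is computed from the first $t$ digits of $z_v$ alone,
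and $s_{h,t}$ from $f_h$ and $z_h$ alone.

A sequence of at most $T$ digit values is \emph{admissible} for $v$
if all are legal and all the credits computed from it are at least $1$.
Let $\Lab_v$ be the set of admissible sequences of length $T$.
A sequence $a=((\alpha_t,y_t))_{t}\in\Lab_v$ describes the set of pigeons
\[
A_v(a)=\{p\in[0,n]:\alpha_t(E(p)_t)=y_t\text{ for all }t\}.
\]

\subsection{Derived clauses}
\label{sec:derived}

We now derive the facts of Section~\ref{sec:labels} inside the proof.
The numbers of symbols, of probes, and of sets of probes are constant.
Apart from the sums over children, each node therefore needs
only $O(1)$ word operations and $O(1)$ further gates per round.
All words have $O(\log n)$ bits.

First apply Lemma~\ref{lem:valid}, with $b=\lambda$,
to the circuit on $(f_h,P)$ that tests whether $f_h=P$ or $Z_{h,0}\le N^2$.
It has $O(\log^2n)$ gates, and its inequality test is the one from Lemma~\ref{lem:missing}.
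Since $f_h\ne P$ has been derived, we obtain $Z_{h,0}\le N^2$ for every $h$.
Summation gives \eqref{eq:initial}.
Then, for $t=1,\dots,T$, derive the following.
\begin{enumerate}
\item From the leaves upward, derive $\omega(v,\alpha)\le W_v$ and $\omega^*(v,\beta)\le W_v$.
For each set $\Sigma$ of at most $q$ probes of the relevant level,
also derive \eqref{eq:average} and \eqref{eq:averagestar} under their load hypotheses.
Each hypothesis is a function of the $O(1)$ bits of $\sigma_t$.
The statements for a leaf are local steps.
So is the passage from \eqref{eq:average} to \eqref{eq:averagestar},
because it is valid for arbitrary numbers $0\le\omega(v,\alpha)\le W_v$.
The passage to the parent is summation.
\item From the top down, derive by local steps that digit $t$ of each label is legal and that
\begin{equation}\label{eq:value}
y_{v,t}=\alpha_{v,t}(\sigma_t).
\end{equation}
For each child $v'$ of a node $v$ of level at least $1$, also derive
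\begin{equation}\label{eq:nested}
\alpha_{v',t}\text{ is a child of }\alpha_{v,t}
\quad\text{and}\quad y_{v',t}=\pi_{\alpha_{v',t}}(y_{v,t}).
\end{equation}
The flags are computed from the digits concerned and, in \eqref{eq:value}, from $\sigma_t$.
\item From the leaves upward, for each probe $\alpha$,
derive $W_{v,t}=\omega(v,\alpha)$ under the hypothesis $\alpha_{v,t}=\alpha$.
At a leaf this is a local step.
Elsewhere, a local step for each child $v'$ gives $W_{v',t}=\omega^*(v',\alpha)$
under the same hypothesis, and we use summation.
\item Derive \eqref{eq:drop}--\eqref{eq:credit} by local steps.
\end{enumerate}
After round $T$, every node of level $0$ has been shown to have weight $0$.
Summation and $Z_{h,T}=1$ give the unit clause $\negate s_{h,T}$ for every hole.
Note that Lemma~\ref{lem:probes} is not proved inside DRAT.
It only guarantees that the implications passed to Lemma~\ref{lem:local} are true.

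The nodes of level $0$ are no longer needed.
Replace them by one root $\rho$, whose children are all the nodes of level $1$, and put
\[
B_\rho=[1,n],\qquad z_\rho=P,\qquad \Lab_\rho=\{0,1\}^\lambda,\qquad
A_\rho(a)=\{a\}\cap[0,n].
\]
The next lemma collects what we need about the labels.

\begin{lemma}\label{lem:labels}
The current formula, and every formula containing it, has these properties.
\begin{enumerate}
\item[(a)] Let $v'$ be a child of $v$, let $a\in\Lab_v$, and let $a'\in\Lab_{v'}$.
Either $A_v(a)\subseteq A_{v'}(a')$,
or propagation from $z_v=a$ and $z_{v'}=a'$ reaches a conflict.
\item[(b)] Let $h$ be a leaf, $a\in\Lab_h$, and $p\in A_h(a)$.
Propagation from $z_h=a$ and $x_{ph}$ reaches a conflict.
\item[(c)] From the clauses $C\vee\NE(z_v,a)$ for all $a\in\Lab_v$,
we can obtain $C$ with $O(T|\Lab_v|)$ RUP additions.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $v\ne\rho$, propagation evaluates the flags of \eqref{eq:nested}.
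If $v=\rho$, it evaluates the flags of \eqref{eq:value} for $v'$.
A false flag is a conflict. If all the flags are true, the inclusion holds.

(b) Propagation sets $f_h=p$.
Since $p\in A_h(a)$, it then evaluates $s_{h,T}$ to $1$,
contradicting the unit clause $\negate s_{h,T}$.

(c) For the root this is merging.
For another node, an admissible sequence shorter than $T$
can be extended by a digit of width $0$.
So there are at most $(T+1)|\Lab_v|$ admissible sequences.
For each of them, in order of decreasing length,
we derive the clause saying that $C$ holds or $z_v$ does not start with that sequence.

To do so, consider the $O(1)$ possible values of the next digit.
If the extended sequence is admissible, its clause is already present.
If not, its clause is RUP, because propagation falsifies
the legality flag of the new digit or the flag $M_{v,t}\ge1$.
Merge over the digit. The empty sequence gives $C$.
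\end{proof}

\subsection{Deriving the empty clause}
\label{sec:empty}

Take a new variable $u_v$ for each node $v$, including the root.
For every $v$ and every $a\in\Lab_v$, add
\begin{equation}\label{eq:token}
\bm{\negate u_v}\vee\NE(z_v,a)\vee X(A_v(a),B_v).
\end{equation}
No clause contains $u_v$ positively yet, so these additions are valid.

\paragraph{The root.}
For each $a\in\Lab_\rho$, add
\[
\bm{u_\rho}\vee\NE(P,a).
\]
Its only resolvent that is not a tautology is $\NE(P,a)\vee X(A_\rho(a),[1,n])$.
For $a\le n$, this contains a pigeon clause.
For $a>n$, it is RUP because $P\ne a$ has been derived.
Merging gives the unit clause $u_\rho$.

\paragraph{Internal nodes.}
Process the internal nodes from the top down, starting with $\rho$.
Let $v$ have children $v_1,\dots,v_k$.
For $i=1,\dots,k$ in turn, and for every $a\in\Lab_v$, add
\begin{equation}\label{eq:pass}
\bm{u_{v_i}}\vee u_{v_1}\vee\dots\vee u_{v_{i-1}}\vee\negate u_v\vee\NE(z_v,a)
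\vee X\bigl(A_v(a),B_{v_{i+1}}\cup\dots\cup B_{v_k}\bigr).
\end{equation}
We regard \eqref{eq:token} as the case $i=0$.

The node $v_i$ has not been processed yet.
So the only clauses containing $\negate u_{v_i}$ are its clauses \eqref{eq:token},
one for each $a'\in\Lab_{v_i}$.
The resolvent replaces the pivot of \eqref{eq:pass} by
\[
\NE(z_{v_i},a')\vee X(A_{v_i}(a'),B_{v_i}).
\]
If $A_v(a)\subseteq A_{v_i}(a')$, the resolvent contains the clause \eqref{eq:pass} for $i-1$.
Otherwise it is RUP by Lemma~\ref{lem:labels}(a).
Hence \eqref{eq:pass} is RAT.

For $i=k$ no input variables remain, and Lemma~\ref{lem:labels}(c) gives
\begin{equation}\label{eq:children}
\negate u_v\vee u_{v_1}\vee\dots\vee u_{v_k}.
\end{equation}

\paragraph{Leaves.}
After all internal nodes have been processed,
consider a hole $h$ and a sequence $a\in\Lab_h$.
Put $C=\negate u_h\vee\NE(z_h,a)$.
The clause $C\vee\negate x_{ph}$ is RUP for every pigeon $p$.
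For $p\in A_h(a)$, this is Lemma~\ref{lem:labels}(b).
For $p\notin A_h(a)$, the hole clauses falsify $X(A_h(a),\{h\})$, and with it \eqref{eq:token}.

We do not add these $n+1$ clauses. We add only
\[
\bm{x_{0h}}\vee C\qquad\text{and then}\qquad C.
\]
The literal $\negate x_{0h}$ occurs only in hole clauses.
So the resolvents of the first clause are $C\vee\negate x_{ph}$ for $p\ge1$, and it is RAT.
The second is RUP: its negation propagates $x_{0h}$, and the case $p=0$ applies.
Lemma~\ref{lem:labels}(c) now gives the unit clause $\negate u_h$.

From these unit clauses, propagation through \eqref{eq:children}
yields $\negate u_\rho$, contradicting $u_\rho$.
We add the empty clause.

\section{Counting Clauses}
\label{sec:count}

\subsection{The circuits}

The clauses \eqref{eq:onto} and \eqref{eq:bits} number $O(n\log n)$.
Our uses of Lemmas~\ref{lem:valid} and~\ref{lem:missing},
and the circuits for $E$ and $Z$, cost $O(n\log^2n)$.
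Each of the $T$ rounds has $O(n)$ word operations and local steps, at cost $O(\log n)$ each.
So everything before Section~\ref{sec:empty} takes $O(n\log^2n)$ additions.

\subsection{The tree}

Let $v$ have level $j\ge1$.
By \eqref{eq:params}, there are at most $(qc)^T\le N^{d+4}$ sequences of $T$ probes of level $j$.
In an admissible sequence the last credit is at least $1$,
so the widths $r_1,\dots,r_T$ satisfy
\[
2^{r_1+\dots+r_T}\le c^TM_{v,0}\le qN^{d-j+3}.
\]
The left side is the number of choices for $y_1,\dots,y_T$. Therefore
\[
|\Lab_v|\le qN^{2d-j+7}.
\]

In Section~\ref{sec:empty}, a node with $k$ children costs $O((k+T)|\Lab_v|)$ additions.
Level $j$ has at most $N^{d+j}$ nodes, each with $k+T=O(N)$, so it costs $O(N^{3d+8})$.
The root has $N^{2d}$ label values and at most $N^{d+1}$ children, so it costs $O(N^{3d+1})$.
Since $N^{2d}=O(n)$, the length of the proof is
\[
O(N^{3d+8})=O(n^{3/2+4/d}).
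\]

We also count literals.
For a fixed sequence of probes, the sets $A_v(a)$ are disjoint.
Hence $\sum_a|A_v(a)|\le(n+1)N^{d+4}$ for $v\ne\rho$.
The intervals of one level partition the holes,
so each level contributes $O(n^2N^{d+5})$ input literals
to \eqref{eq:token} and \eqref{eq:pass}.
The root contributes $O(n^2N^{d+1})$.
Each clause of Section~\ref{sec:empty} has $O(N^{d+1})$ other literals,
and each earlier clause has $O(n)$ literals.
The total is $O(N^{5d+9})=O(n^{5/2+5/d})$.
Taking $d\ge5/\varepsilon$ proves Theorem~\ref{thm:main}.

\section{Extended resolution and LRAT}
\label{sec:other}

The checks in Theorem~\ref{thm:main} do a great deal of work per line.
When this work is counted, a simpler proof is optimal up to lower-order terms.
It combines the sequential at-most-one encoding of Sinz \cite{sinz}
with counting as in Buss \cite{buss}.
Recall that extended resolution allows only gates and resolution steps,
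and that an LRAT proof lists as \emph{hints} the clauses used in each check.

\begin{theorem}\label{thm:er}
PHP($n$) has a DRAT proof with $O(n^2)$ additions, each a gate clause or RUP.
The least number of resolution steps in an extended resolution proof of PHP($n$),
and the least number of hints in an LRAT proof, are both $\frac12n^3+O(n^2)$.
The upper bounds are attained with $O(n^2)$ gates and with $O(n^2)$ lines, respectively.
\end{theorem}

\begin{proof}
Put $o_{0h}=x_{0h}$, and for $p\ge1$ define the gate $o_{ph}=o_{p-1,h}\vee x_{ph}$.
One resolution step per gate gives the clauses $\negate o_{ph}\vee X([0,p],\{h\})$.
Resolving these with hole clauses gives
\begin{equation}\label{eq:seq}
\negate o_{p-1,h}\vee\negate x_{ph}\qquad(p\ge1).
\end{equation}
Each clause \eqref{eq:seq} takes at most $p$ resolution steps,
or one RUP addition with at most $p+1$ hints.

Compute $S_p=\sum_h o_{ph}$ and $Y_p=\sum_h x_{ph}$,
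using the same balanced binary tree on the holes for every sum.
A partial sum at height $i$ has $i+1$ bits.
By Lemma~\ref{lem:local}, one summation over this tree costs
\[
\sum_{i\le\lceil\log_2n\rceil}O\bigl(\lceil n/2^i\rceil(i+1)\bigr)=O(n)
\]
gates and resolution steps.

By \eqref{eq:seq}, we have $o_{ph}=o_{p-1,h}+x_{ph}$ as integers.
Summation gives $S_p=S_{p-1}+Y_p$.
It also gives $\negate x_{ph}$ for every $h$ under the hypothesis $Y_p=0$,
and resolving with the pigeon clause gives $Y_p\ne0$.
Since $S_0=Y_0$, local steps give $S_p\ge p+1$ for $p=0,\dots,n$.
One more summation gives $S_n\le n$, a contradiction.

Apart from \eqref{eq:seq}, we used $O(n^2)$ gates and resolution steps,
each needing $O(1)$ hints.
Obtaining a subclause in place of a clause can only shorten a resolution refutation.
The clauses \eqref{eq:seq} cost $n^2$ RUP additions,
or $n\binom{n+1}2+O(n^2)$ resolution steps or hints.
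This proves the upper bounds.

For the lower bounds, note that PHP($n$) becomes satisfiable
when a hole clause $\negate x_{ph}\vee\negate x_{p'h}$ is removed:
put $p$ and $p'$ in hole $h$, and match the other pigeons to the other holes.
An LRAT proof stays valid when an input clause that is never a hint is removed.
So every hole clause is a hint.
Likewise, every hole clause is an ancestor of the empty clause in an extended resolution proof.
A connected derivation with $s$ binary steps has at most $s+1$ initial clauses,
so $s\ge n\binom{n+1}2-1$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Cook's proof, the recursive proof of \cite{gzh}, and the proof of Theorem~\ref{thm:er}
pivot only on new variables.
We show that no proof of that kind is subquadratic.

\begin{theorem}\label{thm:lower}
A DRAT proof of PHP($n$) in which no pivot is a positive literal $x_{ph}$
has length at least $n^2/8-(n+1)/2$.
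Hence the shortest such proof has length $\Theta(n^2)$.
Every DRAT proof of PHP($n$) has length at least $(n-1)/2$.
Both lower bounds allow arbitrary deletions.
\end{theorem}

We adapt the soundness argument for RAT \cite{jhb}
to assignments that leave a set $G$ of variables unassigned.
The set $G$ plays the role of a stopping set in iterative decoding.

\begin{lemma}\label{lem:hidden}
Given a DRAT proof of PHP($n$), no set $G$ of input variables has all of these properties:
\begin{enumerate}
\item[(i)] no variable of a pivot is in $G$;
\item[(ii)] no added clause or pigeon clause has exactly one variable in $G$;
\item[(iii)] if hole $h$ has a variable in $G$, then no positive literal $x_{ph}$ is a pivot;
\item[(iv)] some assignment $\mu$ to the variables outside $G$
satisfies every input clause with fewer than two variables in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $G$ exists.
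We update $\mu$ along the proof so that it satisfies
every current clause with fewer than two variables in $G$.
This is impossible once the empty clause is added.

While the invariant holds, $\mu$ satisfies every RUP clause with no variable in $G$.
Otherwise propagation would start from literals true under $\mu$.
A clause with two variables in $G$ keeps two unassigned literals.
Every other clause has a literal true under $\mu$, and can propagate only such a literal.
By induction, propagation never assigns a variable of $G$ and never reaches a conflict.

Deletions preserve the invariant.
By (ii), the only remaining case is the addition of a RAT clause $C$
that has no variable in $G$ and is false under $\mu$.
Change $\mu$ to make the pivot $l$ true.
Consider a current clause $D$ that contains $\negate l$ and has fewer than two variables in $G$.
If it had exactly one, it would be a hole clause by (ii), contradicting (iii).
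So the resolvent of $C$ and $D$ has no variable in $G$, and the old $\mu$ satisfied it.
Since $C$ was false, the true literal lies in $D\setminus\{\negate l\}$, and it is still true.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the proof have length $m$.
For the first claim, suppose that no positive input literal is a pivot and that $2m+n+1<n^2/4$.
Let $G$ start as the set of input variables that are not the variable of a pivot.
Apply these rules for as long as possible:
\begin{enumerate}
\item If an added clause or a pigeon clause has exactly one variable in $G$,
remove that variable from $G$.
\item If an unmatched pigeon has no variable in $G$, match it to an unmatched hole,
and remove all variables of that hole from $G$.
\end{enumerate}
Each clause triggers the first rule at most once.
So at most $2m+n+1$ variables are excluded initially or by that rule.

Suppose the second rule were needed for the $k$th time, where $k=\lceil n/2\rceil$.
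Then $k$ pigeons would have no variable of $G$ in the $n-k+1$ unmatched holes.
This requires $2m+n+1\ge k(n-k+1)\ge n^2/4$, a contradiction.
So an unmatched hole is always available, and the process ends with (i)--(iii) satisfied.

Let $\mu$ make the variables of matched pairs true, and all other variables outside $G$ false.
Every pigeon is matched or has two variables in $G$.
A matched hole has no variable in $G$ and only one true variable,
and an unmatched hole has no true variable.
Thus (iv) holds, contradicting Lemma~\ref{lem:hidden}.
The matching upper bound is Theorem~\ref{thm:er}.

For unrestricted proofs, suppose $2m\le n-2$.
Let $G$ start as the set of all variables of those holes that contain no variable of a pivot.
There are at least $n-m$ such holes.
Apply the first rule to added clauses only. This removes at most $m$ variables.
Every pigeon keeps at least $n-2m\ge2$ variables in $G$,
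so (i)--(iv) hold with the all-false assignment.
This again contradicts Lemma~\ref{lem:hidden}.
\end{proof}

\section{Conclusion}

The standard pigeonhole formula has DRAT proofs of length $O(n^{3/2+\varepsilon})$
for every fixed $\varepsilon>0$, compared with $\frac52n^3+O(n^2)$ in \cite{gzh}.
Going below quadratic length requires positive input literals as pivots.
For extended resolution steps and LRAT hints,
the cubic bounds asked for in \cite{gzh} hold, and the best leading coefficient is $\frac12$.

We have not determined the length of the shortest unrestricted DRAT proof,
which lies between $\Omega(n)$ and $n^{3/2+o(1)}$.
Is $3/2$ the true exponent?
Our constants also make the construction impractical as it stands.
Can the case analysis on $x_{0h}$ shorten proofs at sizes that a checker can handle?

\end{document}
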